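# A One-Inequality Proof of the Iteration Bounds for Warm-Started One-versus-All Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang, Cheng, Hsieh and Friedlander bounded the number of iterations needed to train one-versus-all (OVA) linear classifiers when each classifier starts from the solution for a similar label. We give a simpler proof, under the same assumptions and with the same constant. The difference of two OVA objectives is a short sum of Lipschitz functions, and a single use of this fact gives their theorems for both sublinearly and linearly convergent solvers. For convex losses and strongly convex regularizers, the same inequality removes the norm bound from the second theorem. We also give a direct proof of their bound on the number of edges needed to find the training tree.

**Keywords:** One-versus-All Classification, Warm Start

## 1 Introduction

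One-versus-all training reduces a classification problem with $N$ samples and $K$ labels to $K$ binary problems. In extreme classification $K$ is very large, while the average number $\overline L$ of labels per sample is small. Most of the binary problems therefore agree on most of the samples.

Fang et al. [1] exploit this agreement in two algorithms. OVA-Primal solves one auxiliary problem and starts every classifier from its solution. OVA-Primal++ arranges the labels in a minimum spanning tree and starts each classifier from its parent's solution. Their main result [1, Theorems 3.1 and 3.2] bounds the total number of iterations needed for precision $\epsilon$ by

$$O\!\left(\frac{N\overline L}{\epsilon^p}\right)\qquad\text{or}\qquad O\!\left(K\log\frac{N\overline L}{K\epsilon}\right),$$

according to whether the solver converges sublinearly or linearly.

Their proof estimates the *values* of the difference of two objectives, once at each minimizer. We use the *Lipschitz constant* of that difference, which is found by counting its terms. This removes the splitting of the objective gap and both pointwise estimates. One short argument then covers both kinds of solver and both algorithms.

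## 2 Related Work

The relevant work falls into two groups: initialization for linear classifiers, and stability of minimizers.

**2.1 Initialization-based approaches** The only earlier proof of these bounds that we know is in the supplement to [1]. We compare it with ours in §4. Schultheis and Babbar [2] quote the gap estimate of [1] and propose a different initialization, which separates the means of the positive and negative samples. Tsai, Lin and Lin [3] had earlier studied warm starts after samples are added or removed.

**2.2 Stability-based approaches** Comparing two minimization problems through the Lipschitz constant of their difference is a classical idea. It appears in perturbation analysis [4, §4.4] and underlies the stability arguments for regularized learning in [5] and [6, §13.3]. There it is combined with a growth condition, such as strong convexity, to bound the distance between minimizers. We borrow this idea. Our contribution is to observe that it gives the theorems of [1] directly, with no growth condition. No result from these works is needed in our proofs.

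## 3 Proposed Analysis

This section states the results. Complete proofs are in the supplementary materials at the end of the paper.

**3.1 Problem Setup** The samples are $x_1,\dots,x_N\in\mathbb R^D$ and the label vectors are $y_1,\dots,y_K\in\{-1,+1\}^N$. Sample $i$ has label set $\mathcal L_i=\{k\in[K]: y_{k,i}=+1\}$, and $N\overline L=\sum_i|\mathcal L_i|$. The auxiliary label $y_0$ is the coordinatewise majority of $y_1,\dots,y_K$, with ties broken arbitrarily. For $0\le k\le K$, let $w_k^*$ be a minimizer of

$$f_k(w)=\mathcal R(w)+C\sum_{i=1}^N l(y_{k,i}\,w^Tx_i),\qquad C>0.$$

A training order is a tree on $\{0,\dots,K\}$ rooted at $0$, with parent map $\Pi$. Subproblem $k\ge1$ starts at $w^*_{\Pi(k)}$ and takes $T_k$ iterations to reach precision $\epsilon$. Writing $l_H$ for Hamming distance, put

$$\Delta_k=f_k(w^*_{\Pi(k)})-f_k(w_k^*),\qquad d_k=l_H(y_k,y_{\Pi(k)}),\qquad H=\sum_{k=1}^K d_k .$$

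OVA-Primal uses the star $\Pi\equiv0$, and OVA-Primal++ uses a tree that minimizes $H$. As in [1], the starting points are exact minimizers, and $T_{total}=\sum_{k=1}^K T_k$ does not count the auxiliary problem.

**Assumptions:**

- (A1) The loss $l$ is $\alpha$-Lipschitz, and $\|x_i\|_2\le1$ for all $i$.
- (A2) $\|w_k^*\|_2\le B$ for $0\le k\le K$.

In [1], the norm bound is introduced in Lemma 3.1, applied to $w_0^*$ as well as to the other minimizers, and absorbed into the $O(\cdot)$ notation. The regularizer $\mathcal R$ is arbitrary. Neither convexity nor smoothness is assumed.

**3.2 Key Observations** When we subtract a parent's objective from its child's, only $2d_k$ loss terms survive. The starting point is already optimal for the parent, so any further improvement must come from these terms. Each of them changes at rate at most $C\alpha$, over a distance of at most $2B$.

**THEOREM 3.1.** *Assume (A1) and (A2). Suppose that $T_k\le\psi(\Delta_k)$ for all $k\in[K]$, where $\psi$ is concave and nondecreasing on $[0,\infty)$. Then*

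$$T_{total}\le K\,\psi\!\left(\frac{4C\alpha B\,H}{K}\right).$$

*For both OVA-Primal and OVA-Primal++, $H\le N\overline L$.*

**REMARK 1.** *A sublinearly convergent solver has $\psi(t)=ct/\epsilon^p$ for a constant $c$. For both algorithms,*

$$T_{total}\le\frac{4cC\alpha B\,H}{\epsilon^p}=O\!\left(\frac{N\overline L}{\epsilon^p}\right).$$

*For the star, $H=\sum_k l_H(y_k,y_0)$, and this is Theorem 3.1 of [1].*

**REMARK 2.** *A linearly convergent solver has $\psi(t)=c\log(e+t/\epsilon)$. For both algorithms,*

$$T_{total}\le cK\log\!\left(e+\frac{4C\alpha B\,H}{K\epsilon}\right)=O\!\left(K\log\Big(e+\frac{N\overline L}{K\epsilon}\Big)\right).$$

*For the star, this is Theorem 3.2 of [1]. The shift by $e$ only keeps the bounds positive when a gap is below $\epsilon$. If the unshifted hypothesis of [1] is taken literally, the same proof with $\psi(t)=c\log(t/\epsilon)$ on $(0,\infty)$ gives the unshifted conclusion.*

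**3.3 Removing the Norm Bound** The proof uses $B$ only to bound the distance between two minimizers. Strong convexity can do this job instead, as it does in [4, 5, 6].

**THEOREM 3.2.** *Assume (A1). Let $l$ be convex, let $\mathcal R$ be $\mu$-strongly convex, and suppose that $T_k\le c\log(e+\Delta_k/\epsilon)$ for all $k\in[K]$. Then*

$$T_{total}\le 2cK\log\!\left(e+C\alpha\sqrt{\frac{2}{\mu\epsilon}}\;\frac HK\right).$$

**REMARK 3.** *Suppose that the average number $N\overline L/K$ of samples per label is bounded, and that $c,C,\alpha,\mu$ are fixed. Both algorithms then take $O(K\log(e+1/\epsilon))$ iterations, however large the minimizers are.*

**3.4 Finding the Tree** OVA-Primal++ needs a minimum spanning tree of the complete graph $G$ on $\{0,\dots,K\}$ with weights $l_H(y_j,y_k)$. Fang et al. use an edge-deletion lemma to show that few edges matter [1, Theorem 3.3]. Reattaching vertices to the root proves this directly. Let $S_k=\{i: y_{k,i}\ne y_{0,i}\}$.

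**THEOREM 3.3.** *Some minimum spanning tree of $G$ uses only edges $\{0,k\}$ and edges $\{j,k\}$ with $S_j\cap S_k\neq\emptyset$. There are at most $K+\sum_i\binom{|\mathcal L_i|}{2}$ such edges.*

## 4 Comparison

In this section we compare the two proofs, first by their steps and then on an example.

**4.1 Steps of the Proofs** The proof in [1] is already elementary. Both proofs use the optimality of the starting point and the cancellation of common terms. Table 1 lists the differences.

| | Fang et al. [1] | This paper |
|---|---|---|
| Initial gap | Split into three differences | Bounded by one increment |
| Estimates | Two, one at each minimizer | One |
| Surviving loss terms | Paired as $l(z)-l(-z)$, then bounded through the margin $z$ | Counted |
| Summation over labels | Once for each kind of solver | Once |
| Gap per changed label | $4C\alpha B$ | $2C\alpha\lVert w^*_{\Pi(k)}-w_k^*\rVert_2\le 4C\alpha B$ |

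*Table 1: The two proofs of the iteration bounds.*

**4.2 Dependence on $B$** The following example is not needed for the proofs. It shows that (A2) cannot simply be dropped from the gap bound, and that Theorem 3.2 can improve on Remark 2.

Take $D=C=1$, $\mathcal R(w)=w^2/2$, the hinge loss $l(z)=\max(0,1-z)$, and an integer $m\ge2$. There are two groups of samples.

- The first has $m$ samples equal to $1$. There are $m$ labels, each positive on exactly this group.
- The second has $4m^2$ samples equal to $-1/(2m)$. Each of them has one label of its own.

Thus $N=K=4m^2+m$, $y_0=-\mathbf 1$, and OVA-Primal has $H=N\overline L=5m^2$.

On $(1,2m)$ we have $f_0'(w)=w-m$. On the same interval, $f_k'(w)=w-2m$ for labels of the first kind and $f_k'(w)=w-m+1/m$ for labels of the second kind. All the objectives are strictly convex and increase for $w>2m$. Their minimizers are therefore $m$, $2m$ and $m-1/m$, respectively, and the least valid $B$ is $2m$.

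Each label of the first kind has $\Delta_k=m^2/2$. With inequality (S.1) below, this gives

$$\frac{m^3}{2}\le\sum_k\Delta_k\le4C\alpha BH=40m^3 .$$

So the total gap has order $BN\overline L$, with $B=\Theta(\sqrt N)$. For fixed $c$ and $\epsilon$, Remark 2 gives only $O(K\log N)$ iterations here, whereas Theorem 3.2 gives $O(K)$.

## 5 Conclusion

The iteration bounds of Fang et al. follow from one Lipschitz inequality for the difference of two objectives, followed by averaging over the labels. The argument keeps their assumptions and their constant, and applies to every training tree. For convex losses and strongly convex regularizers, it also gives the logarithmic bound with no assumption on the norms of the classifiers.

## Supplementary Materials

### Proof of Theorem 3.1

Let $j=\Pi(k)$ and write $f_k=f_j+g$. The function $g$ adds $d_k$ loss terms and subtracts $d_k$ loss terms, each of which is $C\alpha$-Lipschitz in $w$ by (A1). Since $f_j(w_j^*)\le f_j(w_k^*)$,

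$$\Delta_k\;\le\; g(w_j^*)-g(w_k^*)\;\le\;2C\alpha d_k\,\|w_j^*-w_k^*\|_2\;\le\;4C\alpha B\,d_k. \tag{S.1}$$

As $\psi$ is nondecreasing and concave,

$$T_{total}\le\sum_{k=1}^K\psi(4C\alpha B\,d_k)\le K\,\psi\!\left(\frac{4C\alpha B\,H}{K}\right).$$

Finally, at sample $i$ the majority disagrees with $\min(|\mathcal L_i|,K-|\mathcal L_i|)\le|\mathcal L_i|$ labels. Hence $H\le N\overline L$ for the star, and therefore also for a minimum spanning tree. ∎

### Proof of Theorem 3.2

Keep $j$ and $g$ as above, and let $r=\|w_j^*-w_k^*\|_2$. Since $f_j$ is $\mu$-strongly convex with minimizer $w_j^*$, we have $f_j(w_j^*)\le f_j(w_k^*)-\mu r^2/2$. The first two steps of (S.1) now give

$$\Delta_k\le 2C\alpha d_k\,r-\frac{\mu r^2}{2}\le\frac{2(C\alpha d_k)^2}{\mu}.$$

With $s=C\alpha\sqrt{2/(\mu\epsilon)}$, it follows that

$$T_k\le c\log(e+s^2d_k^2)\le 2c\log(e+sd_k).$$

Summing over $k$ and using the concavity of the logarithm gives the claim. ∎

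### Proof of Theorem 3.3

Root any minimum spanning tree at $0$. Whenever a vertex $k$ and its parent $j$ have $S_j\cap S_k=\emptyset$, make $0$ the parent of $k$. Following parents from any vertex still leads to $0$, so the result is a spanning tree. Each replaced edge had weight $|S_j|+|S_k|$ and its replacement has weight $|S_k|$. The new tree is therefore also minimum, and it uses only the stated edges.

There are $K$ edges at the root. Sample $i$ lies in at most $|\mathcal L_i|$ of the sets $S_k$, so it accounts for at most $\binom{|\mathcal L_i|}{2}$ intersecting pairs. ∎
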